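# The Round Complexity of Hierarchical Federated Learning with Bounded Divergence and a Lipschitz Global Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analyses of hierarchical federated learning (HFL) describe heterogeneity by two bounds on gradients, the cluster-master divergence $\epsilon$ and the worker-cluster divergence $\epsilon_w$. We determine how much communication they force when the global objective has a $Q$-Lipschitz Hessian. The workers need only be $L$-smooth, and their Hessians need not be similar. For a non-convex objective with initial gap $\Delta$ and a sufficiently small target $\gamma$, finding a $\gamma$-stationary point takes
$$\tilde\Theta\big(\Delta Q^{1/4}\min\{L,\sqrt{Q\epsilon}\}^{1/2}\gamma^{-7/4}\big)$$
master rounds. Our lower bounds apply to zero-respecting algorithms on balanced networks. With full participation and exact gradients, one algorithm is optimal up to logarithms in master rounds, cluster rounds and local steps simultaneously. With partial participation and stochastic gradients, it attains the same number of master rounds by using more cluster rounds. For strongly convex objectives, full participation and exact gradients, we determine the high-accuracy master-round complexity up to constants at every order of smoothness.

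## 1 INTRODUCTION

In federated learning (FL) [McMahan et al., 2017], $m$ workers keep their data and cooperate to solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1m\sum_{j=1}^m F_j(x).$$
Hierarchical FL places cluster servers between the workers and the master. A *cluster round*, between workers and a nearby server, is cheap. A *master round*, between those servers and the master, is expensive. The architecture exists to save master rounds.

Wang et al. [2022] explained this saving by splitting gradient heterogeneity into a cluster-master part and a worker-cluster part. Jiang and Zhu [2024] extended the analysis from full worker participation (FWP) to partial worker participation (PWP). Both identify a weakening effect: cluster aggregation reduces the influence of worker-cluster divergence. Their results are upper bounds for particular algorithms, and they use order $\gamma^{-2}$ master rounds to reach $\|\nabla f\|\le\gamma$.

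This leaves open what each divergence actually costs. If $\epsilon$ is well below $\gamma$, one cluster can solve the problem alone. The interesting regime is $\gamma\ll\epsilon$, where the error in a cluster's gradient is much larger than the gradient being sought. Methods that provably save rounds in this regime usually assume that local *Hessians* are similar. Bounded divergence does not imply this: the perturbation $(\epsilon^2/L)\cos(Lx_1/\epsilon)$ has gradient at most $\epsilon$ and curvature $L$.

We show that regularity of the global objective can replace Hessian similarity. A node whose gradients are within $\zeta$ of $\nabla f$ can multiply by the global Hessian with error $O(\sqrt{Q\zeta})$, without communicating. Each level of the hierarchy can therefore precondition the level above it. The resulting number of rounds grows as the fourth root of the divergence, and we prove that this is necessary.

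**Table 1:** Master rounds needed for $\|\nabla f\|\le\gamma$, for smooth non-convex objectives with bounded divergence, small $\gamma$ and ample work between rounds.

| Result | Further assumption | Master rounds |
|---|---|---|
| Jiang and Zhu [2024] | none | $O(\gamma^{-2})$ |
| Patel et al. [2022] | $\delta$-similar Hessians | $O(\Delta\delta\gamma^{-2})$ |
| Li and Lin [2022], run at the master | Lipschitz $\nabla^2f$ | $O(\Delta Q^{1/4}L^{1/2}\gamma^{-7/4})$ |
| Theorems 1–3, when $Q\epsilon\le L^2$ | Lipschitz $\nabla^2f$ | $\tilde\Theta(\Delta Q^{1/2}\epsilon^{1/4}\gamma^{-7/4})$ |

Our contributions are the following. The first three assume a Lipschitz global Hessian.

1. With FWP and exact gradients, we give an algorithm whose master rounds are governed by $\epsilon$, whose cluster rounds are governed by $\epsilon+\epsilon_w$, and whose local steps are governed by $L$.
2. With PWP and stochastic gradients, we obtain the same master-round bound, even if each cluster samples one worker at a time.
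3. For zero-respecting algorithms on balanced networks and small $\gamma$, we prove lower bounds that match all three FWP counts up to logarithms.
4. For strongly convex $f$ with a Lipschitz $p$-th derivative, FWP and exact gradients, we give master-round bounds that match up to constants at high accuracy.

## 2 RELATED WORKS

The convergence of hierarchical averaging was studied by Liu et al. [2020], Castiglia et al. [2021], Wang et al. [2022] and Jiang and Zhu [2024]. For flat FL with bounded divergence, Woodworth et al. [2020] and Patel et al. [2026] bound the error of local SGD. Patel et al. [2024] add Lipschitz and similar Hessians. Their error decays polynomially in the number of rounds, even under strong convexity. Without a Lipschitz Hessian, Patel et al. [2022] prove a lower bound of $\Omega(\min\{\epsilon^2,L\Delta\}/\gamma^2)$ rounds. For homogeneous stochastic problems, a geometric mean of $Q$ and the noise level appears in a lower bound of Woodworth et al. [2021].

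Under $\delta$-similar Hessians, the strongly convex complexity is of order $\sqrt{\delta/\mu}$ rounds per digit [Arjevani and Shamir, 2015, Kovalev et al., 2022]. The corresponding non-convex bound is $O(\Delta\delta/\gamma^2)$ [Patel et al., 2022, Tovmasyan et al., 2026]. Closest to our upper bound, Adil et al. [2025] reduce the number of gradient queries using approximate Hessian matrices. If every *local* Hessian is $Q$-Lipschitz, Landau's inequality gives $\delta=O(\sqrt{Q\epsilon})$ and such methods apply. Under our assumptions $\delta$ may be of order $L$, and our Hessian estimates are not even linear maps.

In centralized optimization, the rate $\gamma^{-7/4}$ is attained by Carmon et al. [2017] and Li and Lin [2022]. Carmon et al. [2021] proved a $\gamma^{-12/7}$ lower bound, which Zhou [2026] raised to $\gamma^{-7/4}$ using a chain of blocks. Theorem 3(c) recovers that result and is not claimed as new.

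We use several established tools. The upper bounds use noisy finite differences [Moré and Wild, 2012], iterative refinement [Wilkinson, 1963], proximal acceleration [Monteiro and Svaiter, 2013, Lin et al., 2015] and negative-curvature tests [Carmon et al., 2017, Royer et al., 2020]. The lower bounds use the odd-even splitting of Arjevani and Shamir [2015] and a cutoff in the spirit of Arjevani et al. [2023].

## 3 HFL SETUP

The workers form $M$ clusters $\mathcal V_i$ of sizes $m_i$. We write $f_i=\frac1{m_i}\sum_{j\in\mathcal V_i}F_j$, so that $f=\sum_i\frac{m_i}mf_i$. We count three resources:

- A **master round** is an exchange between the master and the cluster servers.
- A **cluster round** is an exchange between the cluster servers and their participating workers.
- A **local step** is one gradient evaluation by any number of workers in parallel.

Under PWP, cluster $i$ samples $n_i\ge1$ workers uniformly, with or without replacement. Samples are independent across clusters and cluster rounds.

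An algorithm is *zero-respecting* if it obeys the following rule. Each node keeps a set of known coordinates, initially empty. A worker evaluates gradients only at points supported on its set, and adds the support of each answer. Communication merges sets, and the output is supported on known coordinates. Messages may have any size. This standard class contains FedAvg, control-variate methods and momentum methods started at zero.

Our algorithm regards the hierarchy as a list of oracles. The level-$k$ oracle returns $g_k(x)$ with
$$\|g_k(x)-\nabla f(x)\|\le\zeta_k,\qquad \zeta_0\le\zeta_1\le\cdots. \tag{1}$$
The errors are arbitrary and may change between calls. Level 0 is the whole network, level 1 is cluster 1, and level 2 is one worker in that cluster.

At the current model $x$, level $k$ estimates $\nabla^2f(x)v$ by
$$\hat H_k(v)=\frac{\|v\|}{r_k}\Big[g_k\Big(x+r_k\frac v{\|v\|}\Big)-g_k(x)\Big],\qquad r_k=2\sqrt{\zeta_k/Q},$$
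with $\hat H_k(0)=0$. We call this a *product*. Set
$$K=4000,\quad \zeta_0=\frac{\gamma}{16K^2},\quad \delta_k=2\sqrt{Q\zeta_k},\quad \lambda_k=K\delta_k,\quad \rho=\frac{\lambda_0}{16Q}.$$
In particular, $\lambda_0=\sqrt{Q\gamma}/2$.

Every product includes a curvature test. If $\langle v,\hat H_k(v)\rangle<-\lambda_k\|v\|^2/8$, all running subroutines *abort* and return $v$ to the main loop. Otherwise we say that $v$ *passes* at level $k$.

**Algorithm 1** HFL with Nested Preconditioning

1. Set $x=0$.
2. Compute $\hat g=g_0(x)$.
3. Call $\mathrm{Refine}_{0,0}(-\hat g)$, defined in Appendix C, to solve $(\nabla^2f(x)+\lambda_0I)z=-\hat g$ approximately.
4. If the call aborts with $v$, choose its sign so that $\langle\hat g,v\rangle\le0$. Set $x\leftarrow x+\rho v/\|v\|$ and go to line 2.
5. If it returns $z$ with $\|z\|>\rho$, set $x\leftarrow x+\rho z/\|z\|$ and go to line 2.
6. Otherwise output $x+z$.

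Within line 3, each level runs an accelerated iteration and uses the next level as its preconditioner. The algorithm is zero-respecting, and each message contains $O(1)$ vectors.

## 4 CONVERGENCE ANALYSIS

**Assumption 1** (Smoothness). Each $\nabla F_j$ is $L$-Lipschitz.

**Assumption 2** (Stochastic Gradients). Stochastic gradients are unbiased, use independent samples, and have variance at most $\sigma^2$.

**Assumption 3** (Bounded Divergences). For all $x$, $i$ and $j\in\mathcal V_i$,
$$\|\nabla f_i(x)-\nabla f(x)\|\le\epsilon,\qquad\|\nabla F_j(x)-\nabla f_i(x)\|\le\epsilon_w.$$

**Assumption 4** (Lipschitz Global Hessian). $\nabla^2f$ is $Q$-Lipschitz in operator norm, where $Q>0$.

Assumptions 1–3 are those of Jiang and Zhu [2024], with one worker-cluster bound for all clusters. Assumption 4 concerns only $f$.

Let $f(0)-\inf f\le\Delta$, and define
$$\mathcal T(\zeta)=\frac{\Delta Q^{1/4}}{\gamma^{7/4}}\min\big\{L,\sqrt{Q(\zeta+\gamma)}\big\}^{1/2},\qquad \gamma_0=\min\{L^2/Q,\,(Q\Delta^2)^{1/3}\}.$$
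The centralized rate is $\mathcal T(\infty)$. We write $\Lambda=\log(2+L^2/(Q\gamma))$.

### 4.1 HFL WITH FWP

**Theorem 1.** *Let Assumptions 1, 3 and 4 hold, with FWP and exact gradients, and let $0<\gamma\le\gamma_0$. Algorithm 1 outputs a point with $\|\nabla f\|\le\gamma$ using*

- *$O(\Lambda^3\mathcal T(\epsilon))$ master rounds,*
- *$O(\Lambda^5\mathcal T(\epsilon+\epsilon_w))$ cluster rounds, and*
- *$O(\Lambda^7\mathcal T(\infty))$ local steps.*

*Proof.* See Appendix C. The difficulty is that the Hessian may be indefinite while the products have adversarial errors. Lemma 2 shows that a vector passing the curvature test is controlled by its component in a subspace where the shifted Hessian is positive. We analyze acceleration in that subspace, and two correction loops recover a guarantee in the whole space. ∎

**Remark 1.** The master-round bound does not contain $\epsilon_w$. When $Q\epsilon\le L^2$, it contains $L$ only through logarithms. The saving in communication costs at most logarithmic factors in local steps.

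### 4.2 HFL WITH PWP

Let each sampled worker evaluate $I\ge1$ stochastic gradients per cluster round. Define
$$V=\epsilon_w^2+\frac{\sigma^2}I,\qquad \frac1{\bar n}=\sum_i\frac{m_i^2}{m^2n_i}.$$
If all clusters have the same sampling ratio, then $\bar n=\sum_in_i$.

**Theorem 2.** *Let Assumptions 1–4 hold, with PWP under either sampling strategy, and let $0<\gamma\le\gamma_0$ and $0<\beta<1$. With probability at least $1-\beta$, Algorithm 1 with the oracles of Appendix D outputs a point with $\|\nabla f\|\le\gamma$ using $\tilde O(\mathcal T(\epsilon))$ master rounds and*
$$\tilde O\Big(\mathcal T(\epsilon)\frac V{\bar n\gamma^2}+\mathcal T(\infty)\Big(1+\frac V{n_1(\epsilon+\gamma)^2}\Big)\Big)$$
*cluster rounds. The notation hides powers of $\Lambda$ and a factor $\log(2\mathcal T(\infty)/\beta)$.*

*Proof.* See Appendix D. The analysis of Theorem 1 uses only (1), so it suffices to build the oracles by sampling. ∎

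**Remark 2.** Partial participation and gradient noise are paid for in cluster rounds. For fixed $\epsilon>0$ and $\gamma\to0$, the leading term is $\tilde O(\gamma^{-15/4}/\bar n)$. It retains linear speedup and, using Assumption 4, improves on the $\gamma^{-4}$ dependence in the bound of Jiang and Zhu [2024].

### 4.3 THE PRICE OF DIVERGENCE

Call a network *balanced* if it has an even number of clusters of equal, even size.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix a balanced network and $0<\gamma\le c\gamma_0$. For each item below, there is a finite-dimensional instance satisfying Assumptions 1–4, with $\sigma=0$ and initial gap at most $\Delta$, on which every zero-respecting algorithm that finds a point with $\|\nabla f\|\le\gamma$ needs*

*(a) $\Omega(\mathcal T(\epsilon))$ master rounds, if $\gamma\le c\epsilon$;*

*(b) $\Omega(\mathcal T(\epsilon+\epsilon_w))$ cluster rounds, if $\gamma\le c(\epsilon+\epsilon_w)$;*

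*(c) $\Omega(\mathcal T(\infty))$ local steps.*

*Each bound holds under any participation pattern, with the other two resources unlimited.*

*Proof.* See Appendix E. Information must cross a sequence of stiff quadratic chains whose links alternate between two owners. The links flatten at large amplitudes, which bounds the divergence caused by one chain. A cutoff prevents these divergences from accumulating over the sequence. ∎

**Corollary 1** (Value of the Hierarchy). *Under the conditions of Theorems 1 and 3(a), suppose that $Q(\epsilon+\epsilon_w)\le L^2$. Up to logarithms, HFL needs a factor*
$$(1+\epsilon_w/\epsilon)^{1/4}$$
*fewer master rounds in the worst case than flat FL on the same class of objectives.*

*Proof.* The proof of Theorem 3(b) counts any exchanges between workers, so it applies to flat FL. Theorem 1 with singleton clusters matches it. Divide this count by $\mathcal T(\epsilon)$. ∎

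**Remark 3.** Assumption 4 cannot simply be dropped. Taking $Q=cL^2/\gamma$ in Theorem 3(a) gives $\Omega(L\Delta/\gamma^2)$ master rounds whenever $\gamma\le c\min\{\epsilon,\sqrt{L\Delta}\}$. Under Assumptions 1–3 alone, gradient descent at the master is therefore optimal in this regime.

### 4.4 STRONGLY CONVEX OBJECTIVES

**Theorem 4.** *Let Assumptions 1 and 3 hold with $\epsilon>0$, FWP and exact gradients. Suppose that $f$ is $\mu$-strongly convex and that its $p$-th derivative is $Q_p$-Lipschitz, where $p\ge2$ and $Q_p>0$. Put*
$$\kappa_p=\min\{L,\;Q_p^{1/p}\epsilon^{1-1/p}\}/\mu.$$
*For $0<\theta<1$, a zero-respecting algorithm reaches $f-\min f\le\theta\epsilon^2/\mu$ in*
$$O\big(\sqrt{1+\kappa_p}\,\log(2/\theta)\big)$$
*master rounds. If $\kappa_p$ exceeds a constant and $\theta\le\kappa_p^{-4}$, this order is necessary for zero-respecting algorithms on balanced networks. All constants depend only on $p$.*

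*Proof.* See Appendix F. Polynomial interpolation lets one cluster approximate differences of global gradients. This is enough to take an approximate proximal step on $f$ locally. ∎

**Remark 4.** For $p=2$, the cost per digit is $O(1+(Q\epsilon/\mu^2)^{1/4})$. If $Q\epsilon\le\mu^2$, a constant number of master rounds per digit suffices, however large $L/\mu$ is.

## 5 DISCUSSION

**More Levels:** Proposition 1 in Appendix C allows any fixed depth. If $\epsilon_k$ bounds the divergence between a depth-$k$ node and its parent, then FWP with exact gradients uses $\tilde O(\mathcal T(\epsilon_1+\dots+\epsilon_k))$ rounds on the links at depth $k$.

**Local Divergence:** Algorithm 1 queries level $k$ only within distance $r_k$ of the initial sublevel set. Theorems 1 and 2 need Assumption 3 only in that region.

**Limitations:** The algorithms need bounds on the problem parameters. We have not optimized constants or run experiments. We do not claim that the cluster-round count in Theorem 2 is optimal, and the lower bounds cover only zero-respecting algorithms.

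## 6 CONCLUSION

With a Lipschitz global Hessian, bounded gradient divergence saves communication at accuracies far below the divergence itself. The master-round complexity grows as the fourth root of the cluster-master divergence until it reaches the centralized rate. Worker-cluster divergence, worker sampling and gradient noise can all be handled within the clusters, at a logarithmic cost in master rounds.

## References

D. Adil, B. Bullins, A. Sidford, and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. *NeurIPS*, 2025.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

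Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: First-order methods. *Mathematical Programming*, 2021.

T. Castiglia, A. Das, and S. Patterson. Multi-level local SGD: Distributed SGD for heterogeneous hierarchical networks. *ICLR*, 2021.

X. Jiang and H. Zhu. On the convergence of hierarchical federated learning with partial worker participation. *UAI*, 2024.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. *NeurIPS*, 2022.

H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *ICML*, 2022.

H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

L. Liu, J. Zhang, S. Song, and K. Letaief. Client-edge-cloud hierarchical federated learning. *ICC*, 2020.

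B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

J. Moré and S. Wild. Estimating derivatives of noisy simulations. *ACM Transactions on Mathematical Software*, 2012.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.

K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

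C. Royer, M. O'Neill, and S. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Mathematical Programming*, 2020.

Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

J. Wang, S. Wang, R.-R. Chen, and M. Ji. Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD. *AAAI*, 2022.

J. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.

B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.

B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv preprint, 2026.

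## A NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $\epsilon,\epsilon_w$ | cluster-master and worker-cluster divergence |
| $\gamma,\Delta$ | target gradient norm and initial gap |
| $\zeta_k,\delta_k$ | gradient error and product error at level $k$ |
| $\lambda_k$ | shift used at level $k$ |
| $H$ | $\nabla^2f(x)$ at the current model; $H+\lambda$ means $H+\lambda I$ |
| $\lVert v\rVert_B$ | $(v^\top Bv)^{1/2}$ |

## B PRELIMINARY OF PROOF

**Lemma 1** (Products). *Under (1) and Assumption 4, $\|\hat H_k(v)-Hv\|\le\delta_k\|v\|$.*

*Proof.* The two oracle errors contribute at most $2\zeta_k\|v\|/r_k$. The Taylor remainder contributes at most $Qr_k\|v\|/2$. Each bound equals $\sqrt{Q\zeta_k}\|v\|$. ∎

For a fixed level $k$, write $\lambda=\lambda_k$ and $A=H+\lambda$. Let $P$ project onto the eigenspaces of $H$ with eigenvalue at least $-\lambda/2$. Then $A\succeq\lambda/2$ on the range of $P$. Define the seminorm $[v]=\|Pv\|_A$. Below, $A^{-1}$ always acts on the range of $P$.

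**Lemma 2** (Curvature Test). *If $v$ causes an abort at level $k$, then $v^\top Hv\le-\lambda_0\|v\|^2/16$. If $v$ passes at level $k$, then*
$$v^\top Hv\ge-\lambda\|v\|^2/4\qquad\text{and}\qquad\|v\|\le2[v]/\sqrt\lambda.$$

*Proof.* The two curvature bounds follow from Lemma 1, since $\delta_k\le\lambda/16$ and $\lambda\ge\lambda_0$. The matrix $H+\lambda/2$ is negative on the kernel of $P$. Hence a passing vector satisfies
$$\tfrac\lambda4\|v\|^2\le v^\top(H+\tfrac\lambda2)v\le(Pv)^\top(H+\tfrac\lambda2)Pv\le[v]^2.\qquad∎$$

The next lemma is the usual estimate behind acceleration [Nesterov, 2004, Monteiro and Svaiter, 2013].

**Lemma 3.** *Let $\psi$ be differentiable and $\mu$-strongly convex on a Euclidean space, with minimizer $z^*$. Put $E(u,v)=\psi(u)-\psi(z^*)+\frac\mu2\|v-z^*\|^2$. For $0<q<1$ and any $u,v,w$, let*
$$y=\frac{u+qv}{1+q},\qquad g=\nabla\psi(w),\qquad v^+=(1-q)v+qw-\frac q\mu g.$$
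*Then*
$$E(w,v^+)\le(1-q)E(u,v)-(1-q^2)\langle g,y-w\rangle+\frac{q^2}{2\mu}\|g\|^2.$$

*Proof.* Expanding the square and using its convexity gives
$$\begin{aligned}\tfrac\mu2\|v^+-z^*\|^2\le{}&(1-q)\tfrac\mu2\|v-z^*\|^2+q\big(\tfrac\mu2\|w-z^*\|^2-\langle g,w-z^*\rangle\big)\\&-q(1-q)\langle g,v-w\rangle+\tfrac{q^2}{2\mu}\|g\|^2.\end{aligned}$$
By strong convexity, the second term is at most $q(\psi(z^*)-\psi(w))$. Add $\psi(w)-\psi(z^*)$ to both sides. On the right, use $\psi(w)\le\psi(u)-\langle g,u-w\rangle$. ∎

## C PROOF OF THEOREM 1

We prove a statement for general oracles.

**Proposition 1.** *Let Assumptions 1 and 4 hold and $0<\gamma\le\gamma_0$. Suppose that levels $0,\dots,D$ satisfy (1), and put $\zeta_{D+1}=\infty$. Algorithm 1 outputs a point with $\|\nabla f\|\le\gamma$ using $O(\Lambda^{2k+3}\mathcal T(\zeta_{k+1}))$ calls to level $k$. The constants depend only on $D$.*

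Since $\gamma\le\gamma_0$, we have $\lambda_0\le L/2$. Let $s\le D$ be the largest index with $\lambda_s<L$. Deeper levels are not used, and we redefine $\lambda_{s+1}=2L$. For every $k\le s$,
$$\lambda_k\le\lambda_{k+1}=O\big(\min\{L,\sqrt{Q\zeta_{k+1}}\}\big). \tag{2}$$

For $k=s,\dots,0$ we construct a routine $\mathrm{Coarse}_k$. We call it *valid* if, on every input $b$, it either aborts or returns $z$ with
$$\|z\|\le8\|b\|/\lambda_k,\qquad\|(H+\lambda_k)z-b\|\le\|b\|/8.$$
The next three lemmas describe runs that do not abort. An abort only shortens a run.

### C.1 REFINING A COARSE SOLUTION

For $k\le k'\le s$, the routine $\mathrm{Refine}_{k,k'}(b)$ starts with $z_0=0$ and $R_0=b$, and iterates
$$z_{t+1}=z_t+\mathrm{Coarse}_{k'}(R_t),\qquad R_{t+1}=b-\hat H_k(z_{t+1})-\lambda_{k'}z_{t+1}.$$
It returns the first $z_t$ with $\|R_t\|\le4\delta_k\|z_t\|$.

**Lemma 4.** *If $\mathrm{Coarse}_{k'}$ is valid, this takes $O(\Lambda)$ iterations. The output $z$ passes at level $k$ and satisfies*
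$$\|(H+\lambda_{k'})z-b\|\le5\delta_k\|z\|.$$

*Proof.* The output is either zero or has been used in a product, so it passes. The residual bound follows from the stopping rule and Lemma 1.

Validity gives $\|z_t\|\le\|z_{t+1}\|+8\|R_t\|/\lambda_{k'}$. Since $\delta_k\le\lambda_{k'}/K$,
$$\|R_{t+1}\|\le\tfrac18\|R_t\|+\delta_k\|z_t\|+\delta_k\|z_{t+1}\|\le\tfrac14\|R_t\|+2\delta_k\|z_{t+1}\|.$$
If the routine does not stop at $t+1$, the last term is less than $\|R_{t+1}\|/2$. Hence $\|R_{t+1}\|\le\|R_t\|/2$. At any index where it does not stop, we therefore have
$$\|b\|\le\|R_t\|+3L\|z_t\|\le(1+L/\delta_k)2^{-t}\|b\|.$$
For $b\ne0$ this forces $t=O(\Lambda)$. For $b=0$ the routine stops immediately. ∎

### C.2 ONE ACCELERATED PASS

Fix $k\le s$ and use the notation of Lemma 2. Put $\lambda'=\lambda_{k+1}$ and $q=\sqrt{\lambda/(2\lambda')}$. The routine $\mathrm{Pass}_k(b)$ starts with $u_0=v_0=0$ and performs $\lceil6/q\rceil$ iterations of
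$$y_t=\frac{u_t+qv_t}{1+q},\qquad R_t=\hat H_k(y_t)+\lambda y_t-b,$$
$$d_t=\begin{cases}\mathrm{Refine}_{k,k+1}(R_t),&k<s,\\R_t/(2L),&k=s,\end{cases}$$
$$u_{t+1}=y_t-d_t,\qquad v_{t+1}=(1-q)v_t+qy_t-d_t/q.$$
It also tests each $u_{t+1}$ at level $k$, and returns the last one.

**Lemma 5.** *Suppose that $k=s$ or that $\mathrm{Coarse}_{k+1}$ is valid. With $z^*=A^{-1}Pb$, the output $z$ satisfies $[z-z^*]\le[z^*]/4$.*

*Proof.* Let $B=H+\lambda'$ if $k<s$, and $B=2LI$ if $k=s$. This matrix commutes with $P$. On the range of $P$,
$$q^2B\preceq A\preceq B,\qquad B\succeq\lambda'/2.$$
By Lemmas 1 and 4, $Bd_t=Ay_t-b+w_t$, where
$$\|w_t\|\le\delta_k\|y_t\|+5\delta_k\|d_t\|\le6\delta_k(\|y_t\|+\|u_{t+1}\|). \tag{3}$$

Equip the range of $P$ with the $B$-inner product. The function $\psi(z)=\frac12[z-z^*]^2$ is then $1$-smooth and $q^2$-strongly convex, and
$$Pd_t=\nabla\psi(Py_t)+B^{-1}Pw_t.$$
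Define
$$W_t^2=[u_t-z^*]^2+q^2\|Pv_t-z^*\|_B^2.$$

Suppose first that $w_t=0$. Apply Lemma 3 with $\mu=q^2$ and $w=Py_t$, and use $\psi(w-g)\le\psi(w)-\frac12\|g\|_B^2$. This gives $W_{t+1}^2\le(1-q)W_t^2$.

In general, the error changes $Pu_{t+1}$ by $-B^{-1}Pw_t$, and $Pv_{t+1}$ by the same vector divided by $q$. The triangle inequality gives
$$W_{t+1}\le(1-q/2)W_t+2\|w_t\|/\sqrt{\lambda'}.$$

Write $e=[z^*]$. We have $[y_t]\le e+2W_t$ and $[u_{t+1}]\le e+W_{t+1}$. Both vectors pass at level $k$, so Lemma 2 bounds their norms in (3). Since $24\delta_k/\sqrt{\lambda\lambda'}=24\sqrt2\,q/K\le q/100$,
$$W_{t+1}\le(1-q/2)W_t+\frac q{100}(2e+2W_t+W_{t+1}).$$
Rearranging gives $W_{t+1}\le(1-2q/5)W_t+qe/40$. As $W_0\le\sqrt2e$, the final value is at most $(\sqrt2\exp(-12/5)+1/16)e\le e/4$. ∎

### C.3 CONSTRUCTING THE COARSE SOLVER

Let $J=\lceil\log_2(96L/\lambda)\rceil$. The routine $\mathrm{Coarse}_k(b)$ starts with $R_0=b$ and computes, for $0\le t<J$,
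$$z_t=\mathrm{Pass}_k(R_t),\qquad R_{t+1}=R_t-\hat H_k(z_t)-\lambda z_t.$$
It tests $R_J$ at level $k$ and returns $z=\sum_{t<J}z_t$.

**Lemma 6.** *Every $\mathrm{Coarse}_k$ with $k\le s$ is valid.*

*Proof.* We use downward induction on $k$, so Lemma 5 applies. Put $e_t=[A^{-1}PR_t]$. Lemmas 5 and 2 give $\|z_t\|\le5e_t/(2\sqrt\lambda)$. Consequently
$$e_{t+1}\le e_t/4+\sqrt{2/\lambda}\,\delta_k\|z_t\|\le e_t/2.$$
Since $e_0\le\sqrt{2/\lambda}\|b\|$, we obtain $\sum_t\|z_t\|\le8\|b\|/\lambda$. This proves the norm bound.

The vector $R_J$ passes, and $A\preceq2LI$. Hence
$$\|R_J\|\le\frac{2[R_J]}{\sqrt\lambda}\le\frac{4Le_J}{\sqrt\lambda}\le\frac{\|b\|}{16}.$$
Finally,
$$\|b-Az\|\le\|R_J\|+\delta_k\sum_t\|z_t\|\le\Big(\frac1{16}+\frac8K\Big)\|b\|\le\frac{\|b\|}8.\qquad∎$$

### C.4 THE MAIN LOOP

Our parameters satisfy $Q\rho=\lambda_0/16$, $\lambda_0\rho=\gamma/64$ and $\zeta_0=4\lambda_0\rho/K^2$. For a step $u$ of length $\rho$, Assumption 4 gives
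$$f(x+u)-f(x)\le\langle\hat g,u\rangle+\tfrac12u^\top Hu+\lambda_0\rho^2\Big(\frac4{K^2}+\frac1{96}\Big). \tag{4}$$

In line 4, Lemma 2 bounds the sum of the first two terms by $-\lambda_0\rho^2/32$.

In line 5, write $u=\tau z$ with $\tau=\rho/\|z\|<1$. Since $z$ passes, $a:=z^\top(H+\lambda_0)z\ge\frac34\lambda_0\|z\|^2$. By Lemma 4,
$$\langle\hat g,u\rangle+\tfrac12u^\top Hu\le-\tau a+5\delta_0\tau\|z\|^2+\tfrac12\tau^2a-\tfrac12\lambda_0\rho^2\le-\tfrac12\lambda_0\rho^2.$$

In both cases, (4) shows that $f$ decreases by at least $\lambda_0\rho^2/50$. There are therefore $O(\Delta\sqrt Q\,\gamma^{-3/2})$ iterations. In line 6,
$$\|\nabla f(x+z)\|\le\zeta_0+(\lambda_0+5\delta_0)\rho+Q\rho^2/2\le2\lambda_0\rho\le\gamma.$$

Each iteration calls $\mathrm{Coarse}_0$ at most $O(\Lambda)$ times. A call to $\mathrm{Coarse}_k$ makes $O(\Lambda^2\sqrt{\lambda_{k+1}/\lambda_k})$ level-$k$ products and, if $k<s$, at most that many calls to $\mathrm{Coarse}_{k+1}$. The ratios telescope, giving $O(\Lambda^{2k+3}\sqrt{\lambda_{k+1}/\lambda_0})$ level-$k$ calls per iteration. Together with (2), this proves Proposition 1.

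For Theorem 1, take $g_0=\nabla f$, $g_1=\nabla f_1$ and $g_2=\nabla F_j$ for some $j\in\mathcal V_1$. Set $\zeta_1=\epsilon+\gamma$ and $\zeta_2=\epsilon+\epsilon_w+\gamma$. A level-0 call uses $O(1)$ of each resource. A level-1 call uses no master round, and a level-2 call uses only a local step. Delegating a coarse solve, or returning an abort, costs $O(1)$ exchanges on each link involved. These exchanges obey the same counts. ∎

## D PROOF OF THEOREM 2

We use levels 0 and 1 only, with $\zeta_1=2(\epsilon+\gamma)$.

To estimate a gradient at $x$, each sampled worker averages $I$ stochastic gradients at $x$. Repeated draws of a worker use independent data samples. Under either sampling strategy, the average in cluster $i$ is unbiased for $\nabla f_i(x)$ and has variance at most $V/n_i$.

Average these estimates over $\omega$ cluster rounds. Cluster 1 then estimates $\nabla f_1(x)$ with variance at most $V/(n_1\omega)$. The master's weighted average estimates $\nabla f(x)$ with variance at most $V/(\bar n\omega)$, using $O(1)$ master rounds.

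We boost the success probability by the standard median argument. Suppose that an estimator has variance at most $r^2/36$. It lies within $r/3$ of its mean with probability at least $3/4$. Among $J$ independent copies, more than half do so with probability at least $1-e^{-J/8}$. On that event, some copy is within $2r/3$ of more than half of the copies, and any such copy is within $r$ of the mean. We return such a copy.

Apply this with $r=\zeta_0$ at level 0 and $r=\epsilon+\gamma$ at level 1. The costs are:

- At level 0, $O(J)$ master rounds and $O(J(1+V/(\bar n\gamma^2)))$ cluster rounds per call.
- At level 1, no master rounds and $O(J(1+V/(n_1(\epsilon+\gamma)^2)))$ cluster rounds per call.

Each call satisfies (1) with conditional probability at least $1-e^{-J/8}$. As long as (1) holds, Proposition 1 allows $O(\Lambda^3\mathcal T(\epsilon))$ calls at level 0 and $O(\Lambda^5\mathcal T(\infty))$ at level 1. Let $N_*$ bound their sum and take $J=\lceil8\log(N_*/\beta)\rceil$. A union bound completes the proof. ∎

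## E PROOF OF THEOREM 3

In this appendix, $C$ denotes absolute constants.

### E.1 THE GLOBAL OBJECTIVE

Fix smooth nondecreasing functions with the following properties:

- $\Psi=0$ on $(-\infty,1/2]$, and $\Psi=1$ on $[1,\infty)$.
- $\Phi\ge0$, $\Phi'$ has compact support, and $\Phi'=13$ on $[-7,7]$.
- $\phi(u)=u$ on $[0,1]$, and $\phi$ is constant on $[2,\infty)$.

Let $C_0=1+\|\Phi'\|_\infty+\|\Psi'\|_\infty\|\Phi\|_\infty$. Take $N\ge1$ and an odd integer $\ell\ge1$, and put $\nu=12\ell^2$ and $R=2C_0\ell^2$.

The variable is $y=(y_1,\dots,y_N)$, with blocks $y_t\in\mathbb R^{3\ell}$. Let $a$ and $b$ be the indicator vectors of the first and last $\ell$ coordinates of a block, normalized to unit length. Let $D_1z$ and $D_2z$ list the differences $z_k-z_{k+1}$ for odd and even $k$, respectively. Then $\|D_i\|\le\sqrt2$. Define
$$E_i(z)=\frac{\nu R^2}2\,\phi\big(\|D_iz\|^2/R^2\big),\qquad s_0=1,\qquad s_t=\langle b,y_t\rangle,$$
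$$\bar f(y)=\sum_{t=1}^N\Big[\tfrac12\|y_t\|^2+E_1(y_t)+E_2(y_t)-\Psi(s_{t-1})\Phi(\langle a,y_t\rangle)\Big].$$

For $j=1,2,3$, the $j$-th derivative of $E_i$ has norm at most $C\nu R^{2-j}$. Each coupling term has bounded derivatives and involves at most two consecutive blocks. Hence
$$\|\nabla^2\bar f\|\le C\ell^2,\qquad\|\nabla^3\bar f\|\le C,\qquad\bar f(0)-\inf\bar f\le CN. \tag{5}$$

**Lemma 7.** *If $\|\nabla\bar f(y)\|\le1$, then $s_N\ge1$.*

*Proof.* Since $\phi'\ge0$, we have $\langle\nabla E_i(z),z\rangle\ge0$. Taking the inner product of the $t$-th gradient block with $y_t$ therefore gives $\|y_t\|\le C_0$. Thus every $E_i(y_t)$ is in its quadratic region.

Let $S=I+\nu(D_1^\top D_1+D_2^\top D_2)$. The matrix in parentheses is the Laplacian of a path. Its smallest positive eigenvalue is $4\sin^2(\pi/(6\ell))\ge4/(9\ell^2)$. Hence $S^{-1}$ differs from $\mathbf1\mathbf1^\top/(3\ell)$ by at most $1/6$ in operator norm, and
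$$1/6\le u^\top S^{-1}v\le1/2\qquad\text{for }u,v\in\{a,b\}.$$

Suppose that $s_{t-1}\ge1$. The gradient bound gives
$$Sy_t=\xi a+\xi'b+w,\qquad \xi=\Phi'(\langle a,y_t\rangle)\ge0,\quad\xi'\ge0,\quad\|w\|\le1.$$
As $\|S^{-1}\|\le1$, it follows that
$$s_t\ge(\xi+\xi')/6-1,\qquad|\langle a,y_t\rangle|\le(\xi+\xi')/2+1.$$
If $s_t<1$, then $\xi+\xi'<12$ and $|\langle a,y_t\rangle|<7$. The latter forces $\xi=13$, a contradiction. Induction on $t$ proves the lemma. ∎

### E.2 SPLITTING THE OBJECTIVE

Write $y_{>t}=(y_{t+1},\dots,y_N)$, and define
$$h(y)=\sum_{t=1}^N\Big(1-\Psi\big(\|y_{>t}\|^2/R^2\big)\Big)\big(E_1(y_t)-E_2(y_t)\big),\qquad\bar F_\pm=\bar f\pm h.$$

**Lemma 8.** *Uniformly in $N$ and $y$, we have $\|\nabla h\|\le C\ell^4$ and $\|\nabla^2h\|\le C\ell^2$.*

*Proof.* Call $t$ active if $\|y_{>t}\|\le R$. Inactive terms vanish near $y$. Put $\omega_t=\min\{1,\|y_t\|/R\}$. The blocks after the first active one have total squared norm at most $R^2$. Therefore $\sum_{t\text{ active}}\omega_t^2\le2$.

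Fix a unit direction $u$. The derivatives of $(E_1-E_2)(y_t)$ along $u$, of orders $0$, $1$ and $2$, are bounded by
$$C\nu R^2\omega_t^2,\qquad C\nu R\,\omega_t\|u_t\|,\qquad C\nu\|u_t\|^2.$$
The $j$-th derivative of the cutoff is at most $CR^{-j}$. By the product rule, for $j=1,2$, the $j$-th derivative of $h$ along $u$ is bounded by
$$C\nu R^{2-j}\sum_{t\text{ active}}(\omega_t+\|u_t\|)^2\le C\nu R^{2-j}.\qquad∎$$

List the pairs $(t,k)$ with $1\le t\le N$ and $\ell\le k\le2\ell$ in lexicographic order. There are $J=N(\ell+1)$ of them. Since $\ell$ is odd, the $j$-th pair has $k\equiv j\pmod2$.

For that pair, let $U_j$ be the span of all coordinates up to and including coordinate $k$ of block $t$. Let $U_j$ be the whole space for $j>J$.

**Lemma 9.** *For $j\le J$, the maps $\nabla\bar f$ and $\nabla\bar F_\pm$ send $U_j$ into $U_{j+1}$. Moreover, $\nabla\bar F_+$ preserves $U_j$ for even $j$, and $\nabla\bar F_-$ preserves it for odd $j$.*

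*Proof.* Let $(t,k)$ be the $j$-th pair and $y\in U_j$. Then $y_{>t}=0$, and $s_{t'}=0$ for all $t'\ge t$. Both $\Psi$ and $\Psi'$ vanish at zero, so all gradient blocks after $t$ vanish.

The $t$-th cutoff equals one near $y$. Block $t$ of $\nabla\bar F_+$ is therefore a linear combination of $y_t$, $a$ and $\nabla E_1(y_t)$. For $\bar F_-$, replace $E_1$ by $E_2$.

The vectors $y_t$ and $a$ are supported on the first $k$ coordinates. The remaining vector can add only coordinate $k+1$, and only if its difference operator contains the link $(k,k+1)$. The claim for $\bar f$ follows by averaging. ∎

### E.3 COUNTING ROUNDS

By Lemma 7, no point of $U_J$ has gradient norm at most one. Initially, all known coordinates lie in $U_1$.

Suppose that all nodes know only coordinates of $U_j$. By Lemma 9, a group of nodes holding just one of $\bar F_+$ and $\bar F_-$ cannot leave $U_{j+1}$ without outside communication. After $T$ exchanges between such groups, all known coordinates lie in $U_{T+2}$. Success therefore requires $T\ge J-1\ge N\ell$.

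For (a), give $\bar F_+$ to every worker in half of the clusters and $\bar F_-$ to all other workers. The groups are clusters, and the exchanges are master rounds.

For (b), use the same assignment if $\epsilon\ge\epsilon_w$. Otherwise divide each cluster equally between $\bar F_+$ and $\bar F_-$. The groups are now individual workers, which receive information only in cluster rounds.

For (c), give $\bar f$ to every worker. Each local step advances by at most one subspace, so at least $J$ steps are needed.

It remains to rescale. Let $Q'=Q/C$, with $C$ from (5), and replace each function $\bar F$ by
$$F(x)=\frac{\gamma^{3/2}}{\sqrt{Q'}}\,\bar F\big(x\sqrt{Q'/\gamma}\big).$$
This multiplies the first three derivatives by $\gamma$, $\sqrt{Q'\gamma}$ and $Q'$, respectively.

Take $\zeta=\epsilon$ in (a), $\zeta=\max\{\epsilon,\epsilon_w\}$ in (b), and $\zeta=\infty$ in (c). By (5) and Lemma 8, the assumptions hold provided
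$$C\ell^2\sqrt{Q\gamma}\le L,\qquad C\ell^4\gamma\le\zeta,\qquad CN\gamma^{3/2}\le\Delta\sqrt Q.$$
For sufficiently small $c$, these inequalities allow $N=\ell=1$. Choose the largest admissible $N$ and odd $\ell$. Then
$$N\ell=\Omega\left(\frac{\Delta\sqrt Q}{\gamma^{3/2}}\cdot\frac{\min\{L,\sqrt{Q\zeta}\}^{1/2}}{(Q\gamma)^{1/4}}\right)=\Omega(\mathcal T(\zeta)).\qquad∎$$

## F PROOF OF THEOREM 4

Constants in this appendix depend only on $p$.

### F.1 UPPER BOUND

**Lemma 10.** *There is $\delta=C\mu\kappa_p$ such that, for any $y$ and $v$, cluster 1 can estimate $\nabla f(y+v)-\nabla f(y)$ within $\delta\|v\|$ using at most $p$ evaluations of $\nabla f_1$.*

*Proof.* If $\mu\kappa_p=L$ or $v=0$, return zero. Otherwise put $r=(\epsilon/Q_p)^{1/p}$, so that $\epsilon/r=\mu\kappa_p$.

If $\|v\|>r$, return $\nabla f_1(y+v)-\nabla f_1(y)$. Its error is at most $2\epsilon\le2\epsilon\|v\|/r$.

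If $\|v\|\le r$, let $G(t)=\nabla f(y+tv/\|v\|)$, and let $G_0$ be its Taylor polynomial of degree $p-1$ at zero. On $[0,r]$,
$$\|G(t)-G_0(t)\|\le Q_pt^p\le\epsilon t/r.$$
Let $G_1$ be the polynomial of degree at most $p-1$ interpolating $\nabla f_1(y+tv/\|v\|)$ at $p$ equally spaced nodes spanning $[0,r]$. At these nodes, $\|G_1-G_0\|\le2\epsilon$. Lagrange's formula gives $\|G_1'-G_0'\|\le C\epsilon/r$ on $[0,r]$. Thus $G_1(\|v\|)-G_1(0)$ has the required accuracy. ∎

We also use the following consequence of the descent lemma. If $\varphi$ is $L'$-smooth and $\|\hat g-\nabla\varphi\|\le\|\hat g\|/2$, then the step $-\hat g/(2L')$ decreases $\varphi$ by at least $\|\hat g\|^2/(8L')$.

Given $y$ and $\nabla f(y)\ne0$, cluster 1 applies these steps to
$$\varphi(v)=f(y+v)+\tfrac\alpha2\|v\|^2,\qquad\alpha=3\delta.$$
It forms $\hat g$ by Lemma 10 and stops when $\|\hat g\|\le2\delta\|v\|$. Until then, the descent estimate applies. If it never stopped, both $\hat g$ and $\nabla\varphi$ would tend to zero. The iterates would then tend to the nonzero minimizer of $\varphi$, and the stopping rule would eventually hold.

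At termination, $w=y+v$ and $g=\nabla f(w)$ satisfy $\|g+\alpha v\|\le\alpha\|v\|$. Squaring gives
$$\langle g,y-w\rangle\ge\|g\|^2/(2\alpha).$$
If $\nabla f(y)=0$, the same inequality holds with $w=y$.

Use this procedure to choose $w$ in Lemma 3, with $\psi=f$ and $q^2=\mu/(\mu+\alpha)$. The last two terms of that lemma then have nonpositive sum. Each update $(u,v)\mapsto(w,v^+)$ therefore multiplies $E$ by at most $1-q$, and costs $O(1)$ master rounds.

To initialize, cluster 1 runs the same descent on $f$ with $\hat g=\nabla f_1$, until $\|\hat g\|\le2\epsilon$. The resulting point $u$ has $\|\nabla f(u)\|\le3\epsilon$, so $E(u,u)\le9\epsilon^2/\mu$. Hence $\lceil q^{-1}\log(9/\theta)\rceil$ updates suffice.

### F.2 LOWER BOUND

Choose a smooth function $\chi$ on $[0,\infty)$ with $\chi(t)=t^2/2$ on $[0,1]$, $0\le\chi''\le1$, and $\chi''=0$ on $[2,\infty)$. The function $z\mapsto\chi(\|z\|)$ is convex and $1$-smooth. Its derivatives of orders $1,\dots,p+1$ are bounded independently of the dimension.

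Put $R=\epsilon/(\mu\kappa_p)$ and $\nu=c\mu\kappa_p$, with $c$ small. For $x\in\mathbb R^d$, set $x_0=R$ and $x_{d+1}=0$. Let $Z_1(x)$ and $Z_2(x)$ list the differences $x_k-x_{k+1}$, $0\le k\le d$, for odd and even $k$. Give each of the two functions
$$\tfrac\mu2\|x\|^2+2\nu R^2\chi(\|Z_i(x)\|/R),\qquad i=1,2,$$
to half of the clusters.

These functions are $\mu$-strongly convex and $(\mu+4\nu)$-smooth. Their divergence is at most $C\nu R$, and their $p$-th derivatives are $C\nu R^{1-p}$-Lipschitz. For small $c$ and large $\kappa_p$, these three bounds are at most $L$, $\epsilon$ and $Q_p$, and $\nu\ge4\mu$.

Consider the quadratic
$$\tfrac\mu2\|x\|^2+\tfrac\nu2\sum_{k=0}^d(x_k-x_{k+1})^2.$$
Its minimum is at most $\nu R^2/2$, so its minimizer $x^*$ satisfies $\|Z_i(x^*)\|\le R$. There its gradient agrees with $\nabla f$, and thus $x^*$ minimizes $f$.

Solving the stationarity equations gives
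$$x_k^*=R\,\frac{\varrho^k-\varrho^{2d+2-k}}{1-\varrho^{2d+2}},\qquad(1-\varrho)^2=\varrho\mu/\nu,\qquad0<\varrho<1.$$
In particular, $\varrho\ge1-\sqrt{\mu/\nu}\ge\exp(-2\sqrt{\mu/\nu})$.

The links alternate between the two halves of the network. After at most $T$ master rounds, a zero-respecting output $x$ is therefore supported on the first $T+1$ coordinates. For sufficiently large $d$, strong convexity gives
$$f(x)-\min f\ge\frac\mu2(x^*_{T+2})^2\ge c'\,\frac{\epsilon^2}{\mu\kappa_p^2}\exp\big(-4T\sqrt{\mu/\nu}\big).$$
If $\theta\le\kappa_p^{-4}$ and $\kappa_p$ is sufficiently large, reaching $\theta\epsilon^2/\mu$ requires $T=\Omega(\sqrt{\kappa_p}\log(1/\theta))$. ∎
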